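# ON BELLMAN'S QUASI-LINEAR EQUATION FOR POSITIVE MATRICES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of Bellman's two theorems on the recurrence $x(n+1)=\operatorname{Max}_q A(q)x(n)$, for a bounded family of positive matrices in which, at each non-negative vector, one member attains the maximum in every component. Existence of a positive characteristic vector, its uniqueness, and the asymptotic behavior of $x(n)$ come from three substitutions in one inequality. Neither a fixed-point theorem nor Perron's theorem is used.

## §1. Introduction

This note concerns the recurrence relation

$$(1)\qquad x_i(n+1)=\operatorname*{Max}_q\sum_{j=1}^N a_{ij}(q)x_j(n),\qquad x_i(0)=c_i\ge0,\quad i=1,\dots,N,$$

where the coefficients are positive and bounded and the maxima are attained, in the sense of (2.2) below. Bellman's theorems [1] state that the associated homogeneous equation has an essentially unique positive solution $(\lambda,y)$, and that $x_i(n)\sim ay_i\lambda^n$ when just one $q$ maximizes the Perron root of $A(q)=(a_{ij}(q))$. His argument uses the theorems of Brouwer and Perron, two comparison arguments, and an analysis of the values of $q$ chosen for large $n$.

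Later proofs follow two main routes. One builds on the Perron–Frobenius theory of the individual matrices, cf. [2], [3], [4]. For a finite family, policy iteration then gives $y$ quickly (see [5, Proposition 6], written for minima), but convergence needs a further argument. The other route treats general monotone homogeneous maps, and obtains $y$ from a fixed-point theorem, or assumes it, before studying the iterates, cf. [6], [7]. That theory already shows that the maximizing $q$ need not be unique.

Our ingredients are classical. We choose $y$ by Wielandt's extremal problem [8]; for non-linear forms of his formula, cf. [9]. We then bound a positive matrix below by its least entry, as Markoff and Doeblin did. Comparison with one optimal matrix is standard in value iteration, cf. [10]. The closest convergence proof we know is that of Arapostathis, Borkar and Suresh Kumar [11, §4.1], for superadditive semigroups. They also subtract a multiple of $y$ and use positivity on the remainder, but they take $y$ from a non-linear Krein–Rutman theorem and argue with limit points of the orbit.

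The simplification here is to make Markoff's estimate at Wielandt's extremal vector *before* that vector is known to solve the equation. The resulting inequality, (2.6), gives existence, uniqueness and convergence in a few lines each. From analysis we need only that a continuous function on a compact set has a maximum, and that a bounded monotone sequence converges. The proof occupies §2 and §3; the last two sections are applications.

## §2. The Homogeneous Equation

Inequalities between vectors are componentwise, and $\|x\|=\sum_i|x_i|$. The equation to be solved is

$$(1)\qquad Ty=\lambda y,\qquad\text{where}\quad (Tx)_i=\operatorname*{Max}_{q\in S}\sum_{j=1}^N a_{ij}(q)x_j .$$

Our conditions are these.

(2) (a) For each $x\ge0$ the maximum is attained: $Tx=A(q)x$ for some $q\in S$.

  (b) $0<a_{ij}(q)\le m<\infty$ for all $i,j,q$.

Let $\phi(q)$ be the largest absolute value of a characteristic root of $A(q)$. In [1] it is also assumed that $\phi$ attains its maximum; here that is a conclusion.

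**Theorem 1.** *Assume (2). There is exactly one $\lambda$ for which (1) has a positive solution $y$. This $\lambda$ is positive, $y$ is unique up to a constant factor, and*

$$(3)\qquad \lambda=\operatorname*{Max}_{q\in S}\phi(q).$$

**Proof.** The map $T$ is monotone and positively homogeneous, and $|(Tx)_i-(Tz)_i|\le m\|x-z\|$. Hence the pairs $(t,x)$ with

$$t\ge0,\qquad x\ge0,\qquad \|x\|=1,\qquad Tx\ge tx$$

form a non-empty compact set, on which $t\le Nm$. Let $(\lambda,y)$ be such a pair with $t$ largest. By homogeneity,

$$(4)\qquad Tx\ge tx,\quad x\ge0,\quad x\ne0\qquad\text{imply}\qquad t\le\lambda .$$

Choose $B=A(q^*)$ with $By=Ty$, and write the least entry of $B$ as $\delta m$, so that $0<\delta\le1$. Since $0<(Ty)_i\le m$ for every $i$, we have

$$(5)\qquad Bv\ge\delta\|v\|\,Ty\qquad\text{for } v\ge0 .$$

Now $Tx\ge Bx=k\,Ty+B(x-ky)$. Therefore, for $k\ge0$,

$$(6)\qquad \boxed{\,x\ge ky\quad\text{implies}\quad Tx\ge\bigl(k+\delta\|x-ky\|\bigr)\,Ty.\,}$$

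*Existence.* Put $x=Ty$ and $k=\lambda$ in (6). Then (4) gives $\lambda+\delta\|Ty-\lambda y\|\le\lambda$, so $Ty=\lambda y$. Since $Ty$ is positive, so are $\lambda$ and $y$.

*Uniqueness.* Let $Tz=\mu z$ with $z$ positive, so that $\mu\le\lambda$ by (4). Put $x=z$ in (6), with $k$ the largest number for which $z\ge ky$. Then

$$\lambda z\ge Tz\ge\bigl(k+\delta\|z-ky\|\bigr)\lambda y .$$

The choice of $k$ forces $z=ky$, and hence $\mu=\lambda$.

*Formula (3).* If $A(q)v=\nu v$ with $v\ne0$ complex, then $w=(|v_1|,\dots,|v_N|)$ satisfies $Tw\ge A(q)w\ge|\nu|w$. By (4), $\phi(q)\le\lambda$ for every $q$. Equality holds at $q^*$, because $By=\lambda y$. ∎

**Remark.** Condition (2a) asks for one $q$ serving all rows. Suppose only that each row attains its maximum separately. Replace $S$ by $S^N$, taking the $i$th row from $A(q_i)$. This secures (2a) and leaves $T$ unchanged, so Theorems 1 and 2 still apply, with (3) taken over the enlarged family.

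Formula (3) also holds over the original $S$ as soon as one $q$ serves all rows at $y$, as is tacitly assumed in [1]. Without such a condition it is false. The matrices $\left(\begin{smallmatrix}2&2\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\2&2\end{smallmatrix}\right)$ both have $\phi=3$, while together they give $\lambda=4$.

## §3. The Recurrence Relation

A third use of (2.6) settles the behavior of (1.1). We keep $\lambda$, $y$ and $\delta$ as in §2, and allow any number of $q$ to maximize $\phi$.

**Theorem 2.** *Assume (2.2), and let $c\ge0$, $c\ne0$. There is a constant $a>0$, depending on $c$, such that for every $i$*

$$(1)\qquad x_i(n)\sim ay_i\lambda^n\qquad\text{as } n\to\infty .$$

(If $c=0$, then $x(n)=0$ for all $n$.)

**Proof.** Put $u(n)=x(n)/\lambda^n$, so that $u(n+1)=Tu(n)/\lambda$, and define

$$(2)\qquad k_0=0,\qquad k_{n+1}=k_n+\delta\|u(n)-k_ny\| .$$

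Choose $K$ with $c\le Ky$. By induction,

$$(3)\qquad k_ny\le u(n)\le Ky,$$

the left inequality by (2.6), the right by monotonicity, both with $Ty=\lambda y$. So the non-decreasing sequence $k_n$ has a limit $a\le K$, and $a\ge k_1=\delta\|c\|>0$. Its increments tend to zero, which by (2) means that $u(n)-k_ny\to0$. Hence $u(n)\to ay$. ∎

**Remark 1.** The convergence is geometric. Let $K_n=\max_i u_i(n)/y_i$, which is non-increasing because $T$ is monotone. Since $\|u(n)-k_ny\|\ge(K_n-k_n)\min_i y_i$, equation (2) gives

$$K_{n+1}-k_{n+1}\le\theta\,(K_n-k_n),\qquad \theta=1-\delta\min_i y_i\in[0,1).$$

Both $a$ and $u_i(n)/y_i$ lie in $[k_n,K_n]$, so they differ by at most $K_0\theta^n$.

**Remark 2.** The argument in [1] passes through the assertion that the unique maximizer of $\phi$ is chosen at every sufficiently late step. We have not needed this, and it can fail when $S$ is infinite. Take

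$$A(s)=\begin{pmatrix}2+s-s^2&1-s\\1&2\end{pmatrix},\qquad 0\le s\le\tfrac12 .$$

Here $T(1,1)=(3,3)$ and $\det(3I-A(s))=s^2$, so $s=0$ alone maximizes $\phi$. If $x_1>x_2\ge0$, the first component of $A(s)x$, namely $2x_1+x_2+s(x_1-x_2)-s^2x_1$, is not largest at $s=0$. Moreover $(Tx)_1-(Tx)_2\ge x_1-x_2>0$. Thus, starting from $c=(2,1)$, the value $s=0$ is never chosen.

## §4. A Dynamic Programming Problem

The decision process of [1, §4] leads to

$$(1)\qquad f(n)=\operatorname*{Max}_i\sum_{k=1}^R p_{ik}f(n-k)\quad(n>0),\qquad f(n)=1\quad(n\le0),$$

with finitely many operations $i$. We assume $p_{ik}>0$ for all $i$ and $1\le k\le R$. No restriction is stated in [1], but one is needed: the recurrence $f(n)=\frac12f(n-2)$ gives $f(n)=2^{-\lceil n/2\rceil}$, which is not asymptotic to a geometric sequence.

Let $\rho$ be the largest of the positive roots of the equations $\sum_kp_{ik}\rho^{-k}=1$. We show that, for some $b>0$,

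$$(2)\qquad f(n)\sim b\rho^n .$$

The vectors $v(n)=(f(n),\dots,f(n-R+1))$ satisfy $v(n+1)=Uv(n)$, where $Uv=\operatorname{Max}_iC_iv$ and $C_i$ is the companion matrix with first row $(p_{i1},\dots,p_{iR})$. The $C_i$ are non-negative and differ only in that row. Hence $U^Rv$ is the maximum of the vectors $C_{i_R}\cdots C_{i_1}v$, and one product attains it in all components.

Each row of such a product is the first row of a partial product $C_{i_s}\cdots C_{i_1}$ with $s\ge1$, and so is positive. Thus $T=U^R$ satisfies (2.2). The vector $y=(\rho^{-1},\dots,\rho^{-R})$ obeys $Uy=\rho y$, so Theorems 1 and 2 give $v(Rn)\sim a\rho^{Rn}y$ in each component. This is (2), with $b=a/\rho$.

## §5. The Analogue of Markoff's Theorem

Suppose that (2.2) holds and that every row of every $A(q)$ sums to one. Then $T$ fixes $(1,\dots,1)$, so by Theorem 1 we have $\lambda=1$ and the components of $y$ are equal. By Theorem 2, for $c\ge0$ all the $x_i(n)$ tend to a common limit. No positive lower bound on the $a_{ij}(q)$ uniform in $q$ is required, since $\delta$ comes from the single matrix $B$.
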